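# Real spectrum and mobility edges of the non-Hermitian diluted Wishart ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the part of the limiting spectrum of $F=(XY^\top+\omega YX^\top)/2d$ that lies on the real axis, away from the origin. The matrices $X$ and $Y$ are supported on one bipartite Erdős–Rényi graph of fixed connectivity, their weights are Gaussian with correlation $|c|<1$, and $|\omega|<1$. We prove that the eigenvalue distribution converges to the measure predicted by the cavity method. When the graph has a giant component, the nonzero real energies split into a localized and an extended phase, apart from a discrete set of critical points. On compact subsets of the extended phase, the giant component has only $o(N)$ real eigenvalues. In the localized phase, its limiting spectral measure has a strictly positive line density, which we express through exponentially decaying eigenvectors of the limiting tree. This density jumps to zero at every mobility edge. Mobility edges exist for all sufficiently large $d$, however close $\omega$ is to one.

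## 1. Introduction

Sample covariance matrices are among the oldest objects of random matrix theory, and the Marčenko–Pastur law [1] remains the usual reference spectrum for uncorrelated data. It has been generalized to symmetrized cross-correlations of two time series, first for dense data [2] and then for diluted data [3]. Guzmán-González and Pérez Castillo [4] added an asymmetry parameter $\omega$ and derived equations for the resulting complex spectrum by the non-Hermitian cavity method [5,6]. In their simulations the eigenvalues appear almost entirely real already at $\omega=0.3$. This raises a basic question: which part of the spectrum stays on the real axis as $N\to\infty$?

A dense real Gaussian matrix has only order $\sqrt N$ real eigenvalues [7]. For disordered chains, Hatano and Nelson [8] proposed that localized states keep real eigenvalues under an asymmetric perturbation, while delocalized states do not. In one dimension this picture has a rigorous basis [9,10]. Real eigenvalues of sign-indefinite chains are studied in [11], and nonreciprocal Bethe lattices are treated by a forward-scattering approximation in [12].

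For Hermitian operators on trees, the localization threshold goes back to Abou-Chacra, Anderson and Thouless [13]. Aizenman and Warzel [14] proved a criterion that decides the spectral type outside a critical set of energies. Aggarwal and Lopatto [15] established mobility edges at large degree, and Liu and Lopatto [16] treated random regular graphs. For non-Hermitian matrices of bounded mean degree, convergence of the spectrum is known for directed Erdős–Rényi graphs [17] and regular digraphs [18]. In those models the limiting tree has no two-way edges, whereas in the ensemble of [4] every coupling acts in both directions.

In this work we prove a sharp form of the Hatano–Nelson principle for the limiting spectrum of that ensemble with Gaussian weights. The main theorem is non-perturbative: it holds whenever $|\omega|<1$, $|c|<1$ and the graph has a giant component. It shows that the mobility edge is a discontinuity of the density of states itself.

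Our approach uses several known tools. These are spectral averaging and fractional moments [19,20], the transfer operator of [13] with its Krein–Rutman analysis [15], the uniformly bounded representations of Kunze and Stein [21], and Gurvits' capacity inequality [22]. The main new ingredient is a mass-transport inequality showing that, at real energies, the order parameter of the extended phase forces the cavity field to be real. We also show that the threshold is analytic in the energy, which makes the critical set discrete.

## 2. Model definitions

Each pair $(i,t)\in[N]\times[T]$ is an edge independently with probability $d/N$, and $N/T\to q\in(0,\infty)$. On each edge, $(x_{it},y_{it})$ is an independent centred Gaussian pair with unit variances and correlation $c$. All other entries of $X$ and $Y$ vanish. We study

$$F=\frac1{2d}\big(XY^\top+\omega YX^\top\big),\qquad |c|<1,\quad|\omega|<1,\quad d>0\text{ fixed}.$$

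We call $i$ a *site* and $t$ a *node*, and identify a node with its set of adjacent sites. Write $(x_{it},y_{it})^\top=\mathsf C^{1/2}\xi_{it}$, where $\mathsf C$ is the covariance matrix and $\xi_{it}$ is standard Gaussian in $\mathbb R^2$. Then

$$F=\sum_tK_t,\qquad (K_t)_{ij}=\xi_{it}^\top B\,\xi_{jt}\quad(i,j\in t),\qquad B=\frac1{2d}\,\mathsf C^{1/2}\begin{pmatrix}0&1\\ \omega&0\end{pmatrix}\mathsf C^{1/2}.$$

Note that $B\ne\pm B^\top$ and that $B+B^\top$ is indefinite. Exchanging the two coordinates of all weights at a node preserves their law and transposes $K_t$. We call this *transposition symmetry*.

The local limit of the graph is a tree $\mathbb T$ rooted at a site $o$. Each site has $\mathrm{Poi}(d/q)$ child nodes, and each node has $\mathrm{Poi}(d)$ child sites. The depth $|v|$ counts generations of sites, and the branching number is $\kappa=d^2/q$. A giant component exists when $\kappa>1$. We write $\mathbb E_\infty[\,\cdot\,]=\mathbb E[\,\cdot\,;|\mathbb T|=\infty]$.

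The tree is unimodular [23], so the mass transport principle holds. In particular,

$$\mathbb E\sum_{t\ni o}\Psi_{ot}=\mathbb E\sum_{t\ni o}\frac1{|t|}\sum_{i\in t}\Psi_{it}\tag{1}$$

for integrable $\Psi$ that does not depend on the choice of root. Hermitian operators defined by the weights of a unimodular graph are almost surely essentially self-adjoint, and their spectral measures are continuous under local convergence [24].

## 3. Theoretical derivation of the real spectral density

### 3.1. The cavity equations

On $\mathbb T$, put $Z=z-F$ and, for $\eta>0$,

$$L=\begin{pmatrix}\eta&Z\\-Z^*&\eta\end{pmatrix},\qquad U_\eta(z)=\tfrac12\,\mathbb E\big[\log(\eta^2+ZZ^*)\big]_{oo},\qquad U=\lim_{\eta\downarrow0}U_\eta .$$

Up to a change of basis, $L$ is the matrix used in [4]. The $2\times2$ block of $L^{-1}$ at site $i$ is $m_i^{-1}$, where

$$m=\begin{pmatrix}\alpha&\zeta\\-\bar\zeta&\gamma\end{pmatrix},\qquad m^{-1}=\begin{pmatrix}\tilde a&-\bar b\\ b&a\end{pmatrix},\qquad (a,\tilde a,b)=\frac{(\alpha,\gamma,\bar\zeta)}D,\qquad D=\alpha\gamma+|\zeta|^2 .$$

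We write $m=(\alpha,\zeta,\gamma)$, $\beta=\operatorname{Im}\zeta$ and $\phi=\sqrt{\alpha\gamma}$. Schur complementation gives the cavity equations

$$m_i=(\eta,z,\eta)+\sum_{t\ni i}m_{t\to i},\qquad m_{i\to t}=m_i-m_{t\to i}.\tag{2}$$

Here $m_{t\to i}$ is determined by the fact that the restriction of $L^{-1}$ to the sites of $t$ is the inverse of

$$L_t=\begin{pmatrix}\operatorname{diag}\alpha_{j\to t}&Z_t\\-Z_t^*&\operatorname{diag}\gamma_{j\to t}\end{pmatrix},\qquad Z_t=\operatorname{diag}\zeta_{j\to t}-K_t .\tag{3}$$

It depends only on $K_t$ and on the $m_{j\to t}$ with $j\ne i$, and it is quadratic in $\xi_{it}$. The messages sent towards the root by the sites of a given depth are independent copies of $m_o$. By transposition symmetry, their law is invariant under $\alpha\leftrightarrow\gamma$.

**Theorem 1.** *In the model of Section 2, $N^{-1}\log|\det(z-F)|\to U(z)>-\infty$ in probability for every $z\ne0$. The empirical eigenvalue distribution of $F$ converges weakly in probability to $\mu=\Delta U/2\pi$.*

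The proof is in Appendix S2. The small components of the graph converge to the finite realizations of $\mathbb T$. Hence the eigenvalues of the giant component, each with weight $1/N$, converge to $\mu_\infty=\Delta U^\infty/2\pi$, where $U^\infty$ is defined with $\mathbb E_\infty$ in place of $\mathbb E$.

### 3.2. The threshold

When $\eta=\alpha=\gamma=0$, the cavity equations reduce to

$$\zeta\overset d=z-\sum_{t=1}^{\mathrm{Poi}(d/q)}\xi_t^\top W_t\,\xi_t,\qquad W=B(1-\Sigma B)^{-1},\qquad\Sigma=\sum_{j=1}^{\mathrm{Poi}(d)}\frac{\xi_j\xi_j^\top}{\zeta_j},\tag{4}$$

with independent copies throughout. A *solution at $z$* is a law $\nu$ on $\mathbb C\setminus\{0\}$ satisfying (4). It is *real* if it is carried by $\mathbb R$.

Consider one step of a path, from a site $0$ to a child site $1$. The other branches at site $0$ contribute $\zeta'\sim\nu$. The other sites of the connecting node contribute an independent matrix $W$ as in (4). Put $A_{kl}=\xi_k^\top W\xi_l$ for $k,l\in\{0,1\}$. The cavity map and the transfer matrix of this step are

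$$g(\zeta)=\zeta'-A_{00}-\frac{A_{01}A_{10}}{\zeta-A_{11}},\qquad M=\frac1{A_{10}}\begin{pmatrix}-A_{11}&1\\-(\zeta'-A_{00})A_{11}-A_{01}A_{10}&\zeta'-A_{00}\end{pmatrix}.$$

With independent copies $M_1,M_2,\dots$, define

$$\Lambda(\nu)=\kappa\min_{0\le s\le2}\ \sup_{R\ge1}\big(\mathbb E\|M_1\cdots M_R\|^{-s}\big)^{1/R}.\tag{5}$$

By supermultiplicativity, the supremum is also the limit in $R$. We divide the energies $E\in\mathbb R\setminus\{0\}$ into three sets:

- $E\in\mathsf{Loc}$ if some real solution at $E$ has $\Lambda<1$;
- $E\in\mathsf{Ext}$ if every real solution at $E$ has $\Lambda>1$;
- $E\in\mathsf{Crit}$ otherwise.

A *mobility edge* is a point of $\mathsf{Crit}$ with $\mathsf{Loc}$ on one side and $\mathsf{Ext}$ on the other.

Given a solution, Kolmogorov's theorem attaches variables $\zeta_v$ to the sites of $\mathbb T$ that obey the recursion and are i.i.d. with law $\nu$ at each depth. Define vectors $r,l$ by $r_o=l_o=1$ and, along each step, by

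$$\frac{r_1}{r_0}=\frac{A_{10}}{\zeta_1-A_{11}},\qquad\frac{l_1}{l_0}=\frac{A_{01}}{\zeta_1-A_{11}}.$$

Then $Zr=Z^\top l=\zeta_o\delta_o$. Thus $r$ and $l$ are right and left eigenvectors when $\zeta_o=0$.

If $o$ has degree $k\ge1$, then $\tau_o=\sum_t|\xi_{ot}|^2$ has the $\chi^2_{2k}$ density $f_k$. We can write $\zeta_o=z(1+\tau_o\chi)$ with $\chi$ conditionally independent of $\tau_o$. For a real solution at $z=E$, we interpret $\delta(\zeta_o)$ by integrating over $\tau_o$. This sets $\tau_o=-1/\chi$ and produces the weight $\tau_of_k(\tau_o)\mathbf 1_{\chi<0}/|E|$.

### 3.3. The main result

**Theorem 2.** *In the model of Section 2, assume $\kappa>1$. The restriction of $\mu_\infty$ to $\mathbb R\setminus\{0\}$ has a locally bounded density $\rho_{\mathbb R}$, and the following hold.*

*(a) $\mathsf{Loc}$ and $\mathsf{Ext}$ are open, $\mathsf{Loc}$ contains all sufficiently large $|E|$, and $\mathsf{Crit}$ has no accumulation point in $\mathbb R\setminus\{0\}$.*

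*(b) On $\mathsf{Ext}$ we have $\rho_{\mathbb R}=0$. In particular, the giant component has $o(N)$ real eigenvalues in each compact subset of $\mathsf{Ext}$, in probability. For $E\in\mathsf{Ext}$ and $(z,\eta)\to(E,0)$, the order parameter $a_o$ is bounded away from zero in probability on $\{|\mathbb T|=\infty\}$.*

*(c) For $E\in\mathsf{Loc}$, the real solution with $\Lambda<1$ is unique and is the limit of $m_o$ as $\eta\downarrow0$; in particular $a_o\to0$. For some $s\in(0,1)$, the quantity $\mathbb E\sum_{|v|=R}(|l_v|^s+|r_v|^s)$ decays exponentially in $R$. Moreover,*

$$\rho_{\mathbb R}(E)=\mathbb E_\infty\!\left[\delta(\zeta_o)\,\frac{\big|\sum_vl_vr_v\big|}{\sum_v|l_vr_v|}\right],\tag{6}$$

*and this function is continuous and strictly positive on $\mathsf{Loc}$.*

*(d) At every nonzero boundary point of $\mathsf{Loc}$, the one-sided limits of $\rho_{\mathbb R}$ from within $\mathsf{Loc}$ exist and are strictly positive. Thus $\rho_{\mathbb R}$ jumps at every mobility edge.*

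*(e) There is $d_0=d_0(q,c)$ such that $\{d^{-1}\le|E|\le d^{1/2}\}\subset\mathsf{Ext}$ for all $d\ge d_0$ and all $|\omega|<1$. In that case each half-axis contains a mobility edge.*

Formula (6) counts the real eigenvalues of the tree that have localized eigenvectors, each shared among the sites in proportion to $|l_vr_v|$.

The theorem follows from four propositions, proved in the appendices. From now on $\kappa>1$, and $E\ne0$ is real.

**Proposition 3.** *As $(z,\eta)\to(E,0)$, the laws of $m_o$ are tight. Every limit point, taken jointly with the event $\{|\mathbb T|=\infty\}$, satisfies one of the following:*

1. *$\beta=0$ almost surely, and $\alpha,\gamma>0$ almost surely on $\{|\mathbb T|=\infty\}$;*
2. *$\alpha=\gamma=0$ almost surely, and the law of $\zeta$ is a solution with $\Lambda\le1$.*

**Proposition 4.** *Every solution at $E$ with $\Lambda\le1$ is real.*

**Proposition 5.** *Let $\nu$ be a real solution at $E$ with $\Lambda(\nu)\le1$. For each complex $z$ near $E$ there is a unique solution $\nu_z$ near $\nu$. It is continuous in $z$ and real for real $z$, and $\Lambda(\nu_z)$ is real-analytic in real $z$. For some $s\in(0,1)$ and $\epsilon>0$, uniformly in $z$ near $E$,*

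$$\mathbb E\sum_{|v|=R}|l_vr_v|^{s/2}\le Ce^{-\epsilon R}.\tag{7}$$

*If $\Lambda(\nu)<1$, the same bound holds with $|l_v|^s+|r_v|^s$ as summand.*

**Proposition 6.** *Real solutions exist at every $E$, and for large $|E|$ they all have $\Lambda<1$. If $d\ge d_0(q,c)$ and $d^{-1}\le|E|\le d^{1/2}$, they all have $\Lambda>1$.*

### 3.4. Derivation of Theorem 2

**The phases.** Let $\mathcal S$ be the set of pairs $(E,\nu)$ with $\nu$ a real solution and $\Lambda(\nu)\le1$. By (5) and Fatou's lemma, $\Lambda$ is lower semicontinuous. Appendix S1 bounds $\mathbb E|\zeta|^{\pm1/2}$ locally uniformly in $E$. So the part of $\mathcal S$ above a compact set of energies is compact, and $\mathsf{Ext}$ is open.

By Proposition 5, $\mathsf{Loc}$ is open. Moreover, near each point of $\mathcal S$ the real solutions form a single arc on which $\Lambda$ is analytic. At an accumulation point of $\{\Lambda=1\}$ we therefore have $\Lambda\equiv1$ on the arc. The energies of such accumulation points form an open and closed subset of $\mathbb R\setminus\{0\}$. This subset is bounded by Proposition 6, so it is empty. This proves (a), and (e) follows from Proposition 6.

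**The line density.** Put $z=Ee^{i\vartheta}$ and $V=1/\tau_o$. Then

$$J(z,\eta):=\partial_\vartheta U^\infty_\eta=-\mathbb E_\infty\operatorname{Im}(zb_o)=\mathbb E_\infty\frac{V\operatorname{Im}\chi}{|V+\chi|^2+V^2\alpha_o\gamma_o/|z|^2}.\tag{8}$$

The density $p_k$ of $V$ satisfies $Vp_k(V)=\tau_of_k(\tau_o)\le C\sqrt k$. Also, $\hat\phi^2=V^2(\alpha_o-\eta)(\gamma_o-\eta)$ does not depend on $V$. Integrating over $V$ gives

$$|J|\le C\,\mathbb E_\infty\frac{\sqrt k\,|\operatorname{Im}\chi|}{\big((\operatorname{Im}\chi)^2+\hat\phi^2/|z|^2\big)^{1/2}}\le C.\tag{9}$$

Test $\Delta U^\infty$ against $f(E)(1-|\vartheta|/\theta)_+$, with $f\in C_c^\infty(\mathbb R\setminus\{0\})$. Since $U^\infty(\bar z)=U^\infty(z)$,

$$\int_{\mathbb R}f\,d\mu_\infty=\lim_{\theta\downarrow0}\int f(E)\,\frac{U^\infty(Ee^{i\theta})-U^\infty(E)}{\pi\theta}\,\frac{dE}{|E|}.\tag{10}$$

By (9), the density $\rho_{\mathbb R}$ exists and is at most $C/|E|$. To compute it, we find the limit of $J/(\pi|E|)$ as $\eta\downarrow0$ and then $\vartheta\downarrow0$.

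**The extended phase.** For $E\in\mathsf{Ext}$, Proposition 4 excludes the second alternative of Proposition 3. The first alternative and (9) give $J\to0$. This proves (b).

**The localized phase.** Let $E\in\mathsf{Loc}$ and let $z$ be near $E$. By Proposition 5, $l,r\in\ell^2$. The skew-adjoint operator $L_0=L-\eta$ has trivial kernel, because $U(z)>-\infty$. Hence

$$L^{-1}(\zeta_o\delta_o,0)=L^{-1}L_0(0,r)\to(0,r)\qquad(\eta\downarrow0),$$

and likewise for $(\bar l,0)$. So $m_o\to(0,\zeta_o,0)$, which also proves uniqueness. Skew-adjointness, applied to $(l,0)$ and $(0,r)$, gives

$$\operatorname{Im}\zeta_o=\operatorname{Im}z\,\sum_v\bar l_vr_v.$$

Let $S=\sum_vl_vr_v$ at $z=E$. By (7), as $\vartheta\downarrow0$,

$$\tau_o\operatorname{Im}\chi/\vartheta\to S-\zeta_o/E$$

in law, jointly with $\chi$ and the tree.

This limit is almost surely nonzero when $k\ge1$. Indeed, given the data below the children of $o$, it is a rational function of the weights at the nodes adjacent to $o$. It equals $\sum_t\xi_{ot}^\top B\xi_{ot}/E$ when the weights of the children vanish.

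The integral over $V$ in (8) is bounded. As $\eta\downarrow0$ it converges to a Poisson integral whenever the limiting $\operatorname{Im}\chi$ is nonzero. Letting $\vartheta\downarrow0$, we obtain

$$\rho_{\mathbb R}(E)=\mathbb E_\infty[\delta(\zeta_o)\operatorname{sgn}S].\tag{11}$$

We now change the root. Fix $v\neq o$ and all variables except $\tau_o$ and $\tau_v$. Eliminating the other sites leaves a $2\times2$ matrix. Both $\zeta_o$ and its analogue $\zeta^{(v)}$ for the root $v$ equal the determinant of this matrix divided by a diagonal entry. They vanish on the same curve, and on that curve $\zeta_o/\zeta^{(v)}=l_vr_v$. Thus

$$\delta(\zeta^{(v)})=|l_vr_v|\,\delta(\zeta_o),$$

and the numbers $w_u=l_ur_u/S$ do not depend on the root.

Send from $o$ to $v$ the mass $\delta(\zeta_o)\operatorname{sgn}(w_o)|w_v|/\sum_u|w_u|$, integrated over $\tau_o$ and $\tau_v$. The expected mass sent is (11). The expected mass received is $\mathbb E_\infty[\delta(\zeta_o)/\sum_u|w_u|]$, which is (6).

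By (7), the right side of (6) is continuous along every arc of Proposition 5, including at points where $\Lambda=1$. It is positive there. Indeed, $S\neq0$, and a node with no children can make $\chi$ negative because $B+B^\top$ is indefinite. This proves (c).

**The jump.** Let $E_n\in\mathsf{Loc}$ tend to $E_c\ne0$ from one side. By compactness, a subsequence of the corresponding solutions lies on one arc through a point $(E_c,\nu)\in\mathcal S$. By analyticity, $\Lambda<1$ on that side of the arc near $E_c$. So (6) holds there, and it has a positive limit at $E_c$. This proves (d). ∎

## 4. Comparison with earlier numerical results

The simulations of [4] use $d=5$ and show a cloud of eigenvalues close to the real axis at $\omega=0.3$. Theorem 2 separates two possible meanings of this observation.

For $d\ge d_0$, the giant component has only $o(N)$ real eigenvalues in $d^{-1}\le|E|\le d^{1/2}$. This holds for every $|\omega|<1$, although all eigenvalues are real at $\omega=1$. In that regime a nearly real cloud consists almost entirely of non-real eigenvalues. We have not computed $d_0$, so this statement does not decide the case $d=5$. There the answer is given by criterion (5), which involves only the scalar equation (4).

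On the other hand, whenever $\kappa>1$, the limiting measure of the giant component charges the tails of the real axis. It is therefore never described completely by a planar density, and a cavity computation must be supplemented by the line density (6).

## 5. Conclusions

For Gaussian weights, the limiting spectral measure of the giant component charges the nonzero real axis exactly at localized energies. Its line density is given by (6) and is discontinuous at the mobility edges.

Some questions remain open. In the localized phase our statements concern the limiting measure and the limiting tree. We do not prove that the corresponding eigenvalues of the finite matrix are exactly real, or that its eigenvectors are localized. We also do not treat the origin, where critical energies could accumulate, or non-Gaussian weights.

---

# Appendices

The appendices contain:

1. A priori estimates (S1) and the proof of Theorem 1 (S2).
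2. The limits of the cavity equations, proving Proposition 3 (S3).
3. The analysis of the transfer operator (S4).
4. The proofs of Propositions 4, 5 and 6 (S5–S7).

We repeatedly use that a nonzero polynomial in the Gaussian weights is almost surely nonzero. In particular, all finite inverses below exist.

## S1. Averaging over the weights at one site

If a site $v$ has $k\ge1$ edges, then $\tau_v=\sum_t|\xi_{vt}|^2$ is independent of the direction of its weight vector. We have $\tau f_k(\tau)\le C\sqrt k$ and $|1+\tau w|\ge|1-\tau|w||$. Hence, for all $w\in\mathbb C$ and $0<s<1$,

$$\mathbb P(|1+\tau_vw|\le\epsilon)\le C\sqrt k\,\epsilon,\qquad\mathbb E\frac{(1+\tau_v)^2}{|z+\tau_vw|^{s}}\le\frac{C(1+k)^3}{|z|^{s}}.\tag{S1}$$

Every $\zeta_v$ has the form $z+\tau_vw$ with $w$ not depending on $\tau_v$. So does $1/G_{vv}$, where $G$ is the inverse of any finite part of $Z$ with the remaining branches replaced by their messages.

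For a law $\varpi$ on complex $2\times2$ matrices, let $\mathcal T_z\varpi$ be the law of $W$ in (4) when the $\zeta_j$ are built from matrices of law $\varpi$. Fixed points of $\mathcal T_z$ correspond to solutions. The iterate $\mathcal T_z^R\varpi$ is computed on a tree with $R$ generations of sites, whose last sites carry *pendant* matrices of law $\varpi$.

Take a path $v_0,t_1,v_1,\dots,t_R,v_R$ with independent side branches of this kind. By the Poisson property, the expectation of a sum over the sites of depth $R$ is $\kappa^R$ times the expectation for such a path. Eliminating all sites except $v_0$ and $v_R$ produces effective couplings

$$\Gamma=\xi_{v_Rt_R}^\top\mathsf A_R\,\xi_{v_0t_1},\qquad\Gamma'=\xi_{v_0t_1}^\top\mathsf A'_R\,\xi_{v_Rt_R},$$

with $\mathsf A_1=\mathsf A_1'=W$. By transposition symmetry, $\|\mathsf A_R\|$ and $\|\mathsf A_R'\|$ have the same law.

**Lemma 7.** *For $0<s<1$, uniformly in $\varpi$ and in $|z|\ge z_0>0$,*

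$$\mathbb E\|\mathsf A_R\|^s\le C^R|z|^{-s(R-1)}.$$

*If $\varpi$ is a fixed point and $0\le u\le s$, the sequence $\mathbb E\|\mathsf A_R\|^{(s+u)/2}\|\mathsf A'_R\|^{(s-u)/2}$ is submultiplicative up to a constant.*

*Proof.* For a node with $n$ children, $W=B+\sum_{j,k}B\xi_jG_{jk}\xi_k^\top B$ with $G=(\operatorname{diag}\zeta_j-K)^{-1}$. Expand the cofactor of $G_{jk}$ over self-avoiding paths, and group the paths by their vertex set $I$. This gives

$$\|W\|\le C\sum_{I\subset[n]}|I|!\,C^{|I|}\,|\det G_{II}|\prod_{i\in I}\tau_i .$$

The determinant is a product of diagonal Green functions, with the sites of $I$ deleted one after another. Apply (S1) to these sites in the same order. We obtain $\mathbb E\|W\|^s\le\mathbb E[C^{n+1}(n!)^s]$, which is finite because $s<1$.

Cutting a path at $v=v_R$ gives $\|\mathsf A_{R+R'}\|\le\tau_v|G_{vv}|\,\|\mathsf A_R\|\,\|\mathsf A_{R'}\|$, and similarly for $\mathsf A'$. The last two factors are independent and do not depend on $\tau_v$. Apply (S1) once more. ∎

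The lemma gives uniform integrability. Hence $\mathcal T_z\varpi$ and the moments in the lemma are continuous in $(z,\varpi)$.

## S2. Convergence of the spectral measure

Fix $z\ne0$ and condition on the graph, which has at most $CN$ edges with high probability. Let $\mathbb E_w$ denote the average over the weights. Let $Z^{I,I'}$ be $Z$ with rows $I$ and columns $I'$ removed, where $|I|=|I'|$.

**Concentration.** Each minor has degree at most two in each Gaussian coordinate. For a nonzero polynomial $p$ of degree at most two in one Gaussian variable, $\log(|p|/\|p\|)$ has exponential tails, uniformly in $p$. This has two consequences.

First, $\mathbb E\log|p|\ge\log|p(0)|-C$. Setting to zero the weights at the sites of $I$ gives

$$\mathbb E_w\log|\det Z^{I,I}|\le\mathbb E_w\log|\det Z|+C\sum_{i\in I}(1+\deg i).\tag{S2}$$

In particular, $\mathbb E_w\log|\det Z|\ge-CN$.

Second, by Jensen's inequality, the martingale increments of the log-modulus of a nonzero minor have uniformly exponential tails. So it deviates from its mean by $\epsilon N$ with probability at most $2e^{-c_0\epsilon^2N}$, for $\epsilon\le1$.

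**Comparison with principal minors.** Gurvits [22] proved the following. If $H_1,\dots,H_n$ are positive semidefinite $n\times n$ matrices and $p(u)=\det\sum_iu_iH_i$, then the coefficient of $u_1\cdots u_n$ is at least

$$\frac{n!}{n^n}\inf_{u>0}\frac{p(u)}{u_1\cdots u_n}.$$

Let $G$ be the restriction of $Z^{-1}$ to $I\cup I'$, of size $n$. Apply this to

$$p(u)=\det\big(\operatorname{diag}u+G\operatorname{diag}(u)\,G^*\big)=\sum_{|P|=|Q|}|\det G_{PQ}|^2\,u^{P^c}u^{Q}.$$

The coefficient in question is $\sum_P|\det G_{PP}|^2$. By the arithmetic–geometric mean inequality, the infimum is at least $|\det G_{II'}\det G_{I'I}|$. Jacobi's complementary minor identity now gives

$$|\det Z^{I,I'}\det Z^{I',I}|\le(2e)^n\max_{P\subset I\cup I'}|\det Z^{P,P}|^2.\tag{S3}$$

**Conclusion.** Given $\epsilon$, choose $\delta\le\epsilon$ so small that the following hold with high probability:

- all nonzero minors of codimension at most $2\delta N$ have log-modulus within $\epsilon N$ of its mean;
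- every set of at most $2\delta N$ sites has total degree at most $\epsilon N$.

By transposition symmetry, the two minors on the left of (S3) have the same mean log-modulus. Therefore (S2) and (S3) imply

$$\log|\det Z^{I,I'}|\le\log|\det Z|+C\epsilon N\qquad\text{whenever }|I|\le\delta N.$$

In the expansion $\det(\eta^2+ZZ^*)=\sum_{I,I'}\eta^{2|I|}|\det Z^{I,I'}|^2$, the remaining terms add up to at most $\eta^{2\delta N}\det(1+ZZ^*)\le\eta^{2\delta N}e^{CN}$. Since $|\det Z|\ge e^{-CN}$, they are negligible for small $\eta$. Thus, with high probability,

$$0\le\frac1{2N}\log\det(\eta^2+ZZ^*)-\frac1N\log|\det Z|\le\epsilon',$$

where $\epsilon'\to0$ as $\epsilon\to0$.

This makes the logarithm uniformly integrable at zero for the singular values of $Z$. Integrability at infinity follows from $\|Z\|_{\rm HS}^2=O(N)$, and the singular value distribution converges by local convergence. These are the hypotheses of Girko's Hermitization lemma [25, Lemma 4.3], which gives Theorem 1. ∎

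## S3. Limits of the cavity equations

Throughout this appendix, $(z,\eta)\to(E,0)$ along a sequence.

### S3.1. Tightness

By (S1), $1/|\zeta_o|$ is tight. Hence so are $b_o$ and $a_o\tilde a_o\le|\zeta_o|^{-2}$. Suppose that $a_o$ is not tight. Along a subsequence, $\mathbb P(a_o>e^{4\ell})\ge\delta$ with $\ell\to\infty$. Define the currents

$$j_{it}=\alpha_{i\to t}\tilde a_i-\gamma_{i\to t}a_i=\gamma_{t\to i}a_i-\alpha_{t\to i}\tilde a_i .$$

They satisfy $|j_{it}|\le1$ and $\sum_{t\ni i}j_{it}=\eta(\tilde a_i-a_i)$.

**An inequality at each node.** Put $Q_i(f)=\gamma_{i\to t}|f_i|^2+|(Z_tf)_i|^2/\alpha_{i\to t}$, and $Q_I=\sum_{i\in I}Q_i$ for $I\subset t$. The lower right block of $L_t^{-1}$ is $Q_t^{-1}$. Let $f$ be a complex Gaussian vector with this covariance, and write $\mathsf E$ for its expectation. Then $\mathsf E|f_i|^2=a_i$ and $\mathsf EQ_i(f)=1-j_{it}$. In particular, $\sum_{i\in t}j_{it}=0$.

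For a proper subset $I\subset t$, let $f'$ agree with $f$ outside $I$ and satisfy $(Z_tf')_I=0$. The operator $Q_I^{1/2}Q_t^{-1/2}$ is a contraction. Replacing $f$ by $f'$ changes it by an operator of rank at most $|I|$. Comparing singular values gives $\mathsf EQ_I(f)\le|I|+\mathsf EQ_I(f')$. Since $\gamma_{i\to t}\le1/a_i$,

$$\sum_{i\in I}j_{it}\ge-H_t\,\frac{\max_{i\notin I}a_i}{\min_{i\in I}a_i},\qquad H_t=|t|\max_I\big\|(Z_t)_{II}^{-1}(K_t)_{II^c}\big\|^2.\tag{S4}$$

The variables $1/\zeta_{j\to t}$ are tight and independent of $K_t$. Also $\det(1-\operatorname{diag}(1/\zeta)K_{II})$ is a nonzero polynomial in the weights. Hence $H_t$ is tight.

**Mass transport.** Put

$$\varphi(a)=\frac1\ell\int_\ell^{2\ell}\mathbf 1_{\log a>u}\,du,\qquad Y_t=\sum_{i\in t}j_{it}\varphi(a_i).$$

Apply (S4) to the set $\{i:\log a_i>u\}$, for each $u$ at distance at least $\sqrt\ell$ from all the $\log a_i$. This gives $Y_t\ge-H_te^{-2\sqrt\ell}-2|t|^2/\sqrt\ell$. On the other hand, (1) gives

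$$\mathbb E\sum_{t\ni o}\frac{Y_t}{|t|}=\mathbb E\,\varphi(a_o)\eta(\tilde a_o-a_o)\le\mathbb E[\eta\tilde a_o;\,a_o>e^\ell]\to0,$$

because $\eta\tilde a_o\le1$ and $a_o\tilde a_o$ is tight. Since $|Y_t|\le|t|$, we conclude that

$$\mathbb E\sum_{t\ni o}\frac{|Y_t|}{|t|}\to0.\tag{S5}$$

**A configuration contradicting (S5).** For a node $t=\{o,v\}$, let a prime indicate that the diagonal entry of $K_t$ has been absorbed into the incoming message. Then

$$m_{t\to o}=\big(K_{ov}^2a_v',\ -K_{oo}-K_{ov}K_{vo}b_v',\ K_{vo}^2\tilde a'_v\big).\tag{S6}$$

Suppose that $v$ has exactly two further nodes, $\{v,w\}$ and $\{v,\tilde w\}$. The primed messages from $o$, $w$ and $\tilde w$ are i.i.d. Absorbing a diagonal entry changes $a$ and $\tilde a$ by tight factors. So, for some $\epsilon>0$ and with probability bounded below,

$$a_o'\ge a_w'\ge\epsilon e^{4\ell},\qquad\tilde a'_{\tilde w}\ge\epsilon e^{4\ell}.$$

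We may also require that the entries of the three matrices $K$ have modulus in $[\epsilon,1/\epsilon]$, and that $|\zeta'|\ge\epsilon$ for the three messages.

By (S6), $\alpha_v'\asymp a'_w$, $\gamma_v'\asymp\tilde a'_{\tilde w}$ and $\zeta'_v=O(1)$. Hence $\tilde a_v'\asymp1/a'_w$, while $a_v'$, $b_v'$ and $a_v$ tend to zero. It follows that

$$\frac1{a_o}=\gamma_o+\frac{|\zeta_o|^2}{\alpha_o}\le\frac4{a_o'}+\gamma_{t\to o}\le\frac C{a_w'}.$$

Thus $\varphi(a_o)=1$ and $\varphi(a_v)=0$. Moreover, $\gamma_{t\to o}a_o$ is bounded below and $\alpha_{t\to o}\tilde a_o\to0$. So $Y_t=j_{ot}$ is bounded below, contradicting (S5).

Therefore $m_o^{-1}$ is tight. The message $m_{t\to o}$ is a rational function of the weights and of the incoming $m^{-1}$, whose denominator equals one at zero weights. Hence $m_o$ is tight as well, and every limit point solves (2)–(3) at $(E,0)$.

### S3.2. The first alternative

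In a limit point, $\alpha_{t\to o}$ vanishes if all children of $t$ have $\alpha=0$. Otherwise it is almost surely positive, because by (S6) it is a nonzero rational function of the weights. So $\mathbb P(\alpha>0)$ is either zero or the survival probability of $\mathbb T$. On finite trees $\alpha\to0$, since $E$ is almost surely not an eigenvalue. The same holds for $\gamma$, which has the same law. Thus either $\alpha=\gamma=0$, or both are positive exactly on $\{|\mathbb T|=\infty\}$. We show that $\beta=0$ in the latter case.

Return to $\eta>0$. Let $\mathcal G_{ji}$ be the $2\times2$ blocks of $L_t^{-1}$, and put $u_j=\mathcal G_{ji}\mathcal G_{ii}^{-1}$ for fixed $i\in t$. With $\sigma_3=\operatorname{diag}(1,-1)$ acting at each site,

$$u^*L_tu=m_i,\qquad u^\top\sigma_3L_tu=\sigma_3m_i.$$

Take the Hermitian part of the first identity and apply Minkowski's determinant inequality. Take the antisymmetric part of the second, using that $K_t$ is real. The results are

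$$\phi_{t\to i}\ge\sum_{j\ne i}|\det u_j|\,\phi_{j\to t},\qquad\beta_{t\to i}=\sum_{j\ne i}\det(u_j)\,\beta_{j\to t}.\tag{S7}$$

The kernel $|\det u_j|/D_i=|\det\mathcal G_{ji}|$ is symmetric in $i$ and $j$, because $\sigma_3L_t$ is Hermitian. Therefore

$$\Psi_{it}=\frac{|\beta_{i\to t}|\,\phi_{t\to i}-|\beta_{t\to i}|\,\phi_{i\to t}}{D_i}\qquad\text{satisfies}\qquad\sum_{i\in t}\Psi_{it}\ge0.$$

Apply (1), and use $|\beta_{o\to t}|\le|\operatorname{Im}z|+\sum_{t'\ne t}|\beta_{t'\to o}|$. We obtain the key inequality

$$\mathbb E\sum_{t\ni o}\frac{|\beta_{t\to o}|}{D_o}\Big(\phi_{o\to t}-\sum_{t'\ne t}\phi_{t'\to o}\Big)\le|\operatorname{Im}z|\ \mathbb E\sum_{t\ni o}\frac{\phi_{t\to o}}{D_o}\le C|\operatorname{Im}z|.\tag{S8}$$

The last bound follows by integrating over $V$ as in (9), since $\sum_t\phi_{t\to o}\le\tau_o\hat\phi$.

The bracket in (S8) is nonnegative by the Cauchy–Schwarz inequality. Apply Fatou's lemma on the event that $o$ has three nodes. For three independent limiting node messages, we get

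$$|\beta_1|\Big(\sqrt{(\alpha_2+\alpha_3)(\gamma_2+\gamma_3)}-\phi_2-\phi_3\Big)=0\quad\text{almost surely}.$$

By (S6), a node with one child has $\alpha/\gamma=(K_{ov}/K_{vo})^2\alpha_v/\gamma_v$. This ratio has no atoms, since $B\ne\pm B^\top$. So the bracket is positive with positive probability, independently of $\beta_1$. Hence $\beta=0$.

### S3.3. The second alternative

Now suppose that $\alpha_o,\gamma_o\to0$. The limit law of $\zeta_o$ solves (4), and we must show that $\Lambda\le1$.

Associate with a message the positive form $Q_m(f,g)=\gamma|f|^2+|\zeta f-g|^2/\alpha$ on $\mathbb C^2$. Its least eigenvalue $\varepsilon(m)$ is at most $\gamma$. Cut the tree at depth $R$, and let $F_R$ be the sum of the remaining $K_t$. Let $m^0_i$ be the cavity message when $|i|=R$, and $(\eta,z,\eta)$ when $|i|<R$. The variational form of the Schur complement is

$$Q_{m_o}(f_o,g)=\min\sum_{|i|\le R}Q_{m_i^0}(f_i,g_i),\qquad g_i=(F_Rf)_i+g\,\delta_{io},$$

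where the minimum is over the coordinates of $f$ other than $f_o$.

Fix $\theta_0>1$. For $|v|=R$, consider all $(f,g)$ with $|(f_o,g)|=1$ and $|\zeta_i^0f_i-g_i|^2\le\alpha_i^0$ for every $i\ne v$. Let $\theta_v$ be the infimum of $|(f_v,g_v)|^2$ over this set, capped at $\theta_0$. It does not depend on $m_v^0$. If $\varepsilon(m_o)<1$, the minimizer satisfies these constraints at all sites. Hence

$$\varepsilon(m_o)\ge\min\Big(1,\sum_{|v|=R}\theta_v\,\varepsilon(m_v^0)\Big).\tag{S9}$$

Couple the messages at depth $R$ so that they converge almost surely. The constraints then tend to exact equations. These equations are nonsingular given $(f_v,g_v)$, and they say that $(f_o,g)=M_1\cdots M_R(f_v,g_v)$. Thus

$$\liminf\theta_v\ge\min\big(\theta_0,\|M_1\cdots M_R\|^{-2}\big).$$

Put $\Theta(u)=\mathbb E[1-\exp(-e^u\varepsilon(m_o))]$. Then $0\le(\log\Theta)'\le1$, and $\Theta(u)\to0$ for each fixed $u$. Choose $\ell\to\infty$ so slowly that $\Theta(3\ell)\to0$. By (S9) and Bonferroni's inequality, uniformly for $u\in[\ell,2\ell]$,

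$$\Theta(u)\ge(1-e^{-e^u})\Big(\kappa^R\,\mathbb E\,\Theta(u+\log\theta)-C_R\theta_0^2\,\Theta(u)^2\Big),$$

where $\theta$ denotes $\theta_v$ for a typical path. Therefore $\kappa^R\,\mathbb E[\Theta(u+\log\theta)/\Theta(u)]\le1+o(1)$.

Average this over $u$. For $\theta\in[1/\theta_0,\theta_0]$, Jensen's inequality gives

$$\frac1\ell\int_\ell^{2\ell}\frac{\Theta(u+\log\theta)}{\Theta(u)}\,du\ge(1-o(1))\,\theta^{p},\qquad p=\frac1\ell\log\frac{\Theta(2\ell)}{\Theta(\ell)}\in[0,1].$$

Pass to a subsequence along which $p\to s/2$; this choice does not depend on $R$. Apply Fatou's lemma and let $\theta_0\to\infty$. We obtain $\kappa^R\,\mathbb E\|M_1\cdots M_R\|^{-s}\le1$ for every $R$, so $\Lambda\le1$. This completes the proof of Proposition 3. ∎

## S4. The transfer operator

Let $\nu$ be a solution at $E$. Put $h=\frac12\log|A_{10}/A_{01}|$. Let $\|g\|\ge1$ be the norm of the matrix of $g$ normalized to have determinant of modulus one. For $s\ge0$, define

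$$n(s,u)=\lim_{R\to\infty}\frac1R\log\mathbb E\big[e^{u(h_1+\dots+h_R)}\|g_1\cdots g_R\|^{-s}\big].$$

Since $|\det M|=e^{-2h}$, we have $\Lambda=\kappa\min_{s\le2}e^{n(s,s)}$.

The function $n$ is convex, and nonincreasing in $s$. It is finite for $|u|<2$, because $\mathbb E[|A_{01}|^{-p}\mid W]\le C\|W\|^{-p}$ for $p<1$.

Transposing a node preserves $g$ and reverses $h$. So the exponential factor may be replaced by $\prod_i\cosh(uh_i)$, and $n$ is even in $u$. Also $h\ne0$ almost surely, since $B\ne\pm B^\top$.

**Lemma 8.** *For each $s\ge0$ and $|u|<2$ there is $c_0>0$ such that, for all $\epsilon$ and all $|\epsilon'|\le s$,*

$$n(s+\epsilon',u+\epsilon)+n(s-\epsilon',u-\epsilon)-2n(s,u)\ge\tfrac12\log(1+c_0\epsilon^2).$$

*In particular, $n(s,u)>n(s,0)$ for $u\ne0$.*

*Proof.* Consider the event that fewer than half of the $|h_i|$ lie in $[\delta,1/\delta]$. Its probability is $o_\delta(1)^R$. By Hölder's inequality, it does not contribute to $n(s,u)$ when $\delta$ is small. On the complement, use

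$$\cosh((u+\epsilon)h)\cosh((u-\epsilon)h)=\cosh^2(uh)+\sinh^2(\epsilon h)$$

and the Cauchy–Schwarz inequality. ∎

**Lemma 9.** *The law of $g_1g_2$ gives no mass to proper algebraic subsets of $PGL_2(\mathbb C)$. If $\nu$ is real, this law is absolutely continuous on $PGL_2(\mathbb R)$.*

*Proof.* Write $g_i(\zeta)=\zeta_i'-\tau_i\hat g_i(\zeta/\tau'_i)$, where $\tau_i=|\xi_0|^2$ and $\tau_i'=|\xi_1|^2$ are independent of $\hat g_i$. Since $\zeta_2'\neq0$, the middle map $w\mapsto(\zeta_2'-\tau_2w)/\tau_1'$ varies in both directions of the affine group. These variations fix the image of $\hat g_2^{-1}(\infty)$ under $g_1g_2$. Varying $\tau_1$ moves that image, because $\hat g_1(\infty)\notin\{0,\infty\}$. So the rational map $(\tau_1,\tau_1',\tau_2)\mapsto g_1g_2$ has rank three. ∎

**The representation.** Let $\mathbb K=\mathbb R$ if $\nu$ is real, and $\mathbb K=\mathbb C$ otherwise. For $0<s<\dim_{\mathbb R}\mathbb K$, let $\mathcal H_s$ be the Hilbert space generated by measures on $\mathbb K$ with the energy product

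$$\langle\sigma,\sigma'\rangle=\iint|x-y|^{-s}\,d\sigma(x)\,\overline{d\sigma'(y)}.$$

The maps $\mathcal U_s(g)\sigma=g_*(|g'|^{s/2}\sigma)$ are unitary; this is the complementary series.

For $\mathbb K=\mathbb R$, identify $\mathcal H_s$ with $L^2(\mathbb R)$ through $\sigma\mapsto|k|^{(s-1)/2}\hat\sigma(k)$. We use the following theorem of Kunze and Stein [21].

> The operators $\mathcal U_s(g)$ extend analytically to $0<\operatorname{Re}s<2$. They are bounded uniformly in $g$, locally uniformly in $s$, and $\mathcal U_s=\mathcal U_{2-s}$. For $1\le s<2$, $\mathcal U_s$ is the same action on densities in the homogeneous Sobolev space of order $(s-1)/2$.

The extension from $PSL_2$ to $PGL_2$ is immediate, since $x\mapsto-x$ acts independently of $s$.

Define

$$P_{s,u}=\mathbb E[e^{uh}\mathcal U_s(g)],\qquad|u|<2,$$

and let $\lambda(s,u)$ be its spectral radius. The average of $\mathcal U_s$ against an integrable function on the group is compact. Indeed, for a smooth compactly supported function it has a smooth kernel on the projective line, and such functions are dense in $L^1$.

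**Lemma 10.** *For $0<s<\dim_{\mathbb R}\mathbb K$ we have $\lambda(s,u)\ge e^{n(s,u)}$. Equality holds if $\lambda(s,u)$ exceeds the essential spectral radius of $P_{s,u}$.*

*Proof.* For bounded compactly supported densities $f,f'$,

$$\langle\mathcal U_s(g)f,f'\rangle=\iint\frac{f(x)\overline{f'(y)}\,dx\,dy}{|g_{11}x+g_{12}-y(g_{21}x+g_{22})|^{s}}=O(\|g\|^{-s}).$$

There is a matching lower bound when $f$ and $f'$ are nonnegative and nonzero. This gives the inequality. It also shows that a total set of matrix elements of the resolvent is analytic outside the circle of radius $e^{n(s,u)}$. So the resolvent has no pole there. ∎

**Lemma 11.** *Let $\nu$ be real, $0<s<2$ and $|u|<2$. Then $\lambda(s,u)$ is an isolated simple eigenvalue, it is analytic in $(s,u)$, and*

$$n(s,u)=\log\lambda(\min(s,1),u).$$

*The minimum of $n(s,s)$ is attained in $[0,1)$. If $\Lambda\le1$, it is attained at a nondegenerate critical point $s_*\in(0,1)$.*

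*Proof.* By Lemma 9, $P^2$ is compact. By symmetry we may work on the function space with $1\le s<2$. The spectral radius is positive by the lower bound in the proof of Lemma 10, which also holds at $s=1$ with the $L^2$ product. The Krein–Rutman theorem gives a nonnegative eigenfunction and a positive eigenfunctional $f^*$ for $\lambda$.

The last operation in $P$ is convolution with $\nu$. This law dominates a multiple of the law of $E-\xi^\top B\xi$, which has an everywhere positive density. So for nonzero $f\ge0$, the function $Pf$ is locally bounded below, and therefore $f^*(f)>0$.

If $Pf=\lambda f$ with $f$ real, then $Pf_+\ge\lambda f_+$. Pairing with $f^*$ gives equality, so $f$ has constant sign. Hence $\lambda$ is geometrically simple, and it is algebraically simple because $f^*(f)\neq0$. Analyticity follows from perturbation theory and the continuity of the spectral radius for operators with a compact power.

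By Lemma 10, $n=\log\lambda$ for $s<1$. The symmetry $s\leftrightarrow2-s$ gives $\partial_s\lambda(1,u)=0$. Since $n$ is convex and nonincreasing in $s$, it is constant for $s\ge1$. Thus $n(s,s)\ge n(1,1)$ for $s\ge1$.

The left derivative of $n(s,s)$ at $s=1$ is $\partial_un(1,1)$, which is positive by Lemma 8. If $\Lambda\le1<\kappa$, the minimum is not at $s=0$. Nondegeneracy follows from Lemma 8. ∎

**Lemma 12.** *If $\nu$ is real, $R\ge2$ and $0\le u\le s<1$ with $s>0$, then*

$$\mathbb E\|\mathsf A_R\|^{(s+u)/2}\|\mathsf A_R'\|^{(s-u)/2}\le C\|P_{s,u}^{R-2}\|.$$

*Proof.* Averaging over the two end weights shows that the left side is comparable to $\mathbb E|\Gamma|^{(s+u)/2}|\Gamma'|^{(s-u)/2}$. Along a step,

$$|r_1/r_0|=e^h|g'|^{1/2},\qquad|l_1/l_0|=e^{-h}|g'|^{1/2}.$$

So this expectation equals $\langle P_{s,u}^{R-2}\sigma_1,\sigma_2\rangle$. Here $\sigma_1$ and $\sigma_2$ are the laws of $\zeta'-A_{00}$ and $A_{11}$, each weighted by $|A_{10}|^{(s+u)/2}|A_{01}|^{(s-u)/2}$.

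Integrate first over $|\xi_0|^2$ for $\sigma_1$, and over $|\xi_1|^2$ for $\sigma_2$. Then integrate over the direction $\hat\xi$ of the same vector. This gives

$$\|\sigma_i\|\le C\,\mathbb E\big[\|W\|^s|\hat\xi^\top W\hat\xi|^{-s/2}\big]\le C\,\mathbb E\big[\|W\|^s\|W+W^\top\|^{-s/2}\big].$$

Now

$$W=\frac{B-\det B\,\operatorname{adj}\Sigma}{\det(1-\Sigma B)}.\tag{S10}$$

Hence

$$\frac{\|W\|}{\|W+W^\top\|}\le C+\frac{C}{\|B+B^\top-2\det B\operatorname{adj}\Sigma\|}.$$

This has a finite $s$-th moment, by (S1) applied to the common scale of the weights in $\Sigma$. The Cauchy–Schwarz inequality and Lemma 7 finish the proof. ∎

## S5. Solutions below the threshold are real

Suppose that $\nu$ is a solution at $E$ with $\Lambda\le1$ and $\nu(\mathbb R)<1$. The minimizing exponent in (5) is positive, so Lemma 8 gives $\kappa e^{n(2,0)}<1$. By convexity, $\kappa e^{n(s,0)}<1$ for some $s\in(0,2)$. Let $P=P_{s,0}$ act on $\mathcal H_s$ over $\mathbb C$.

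**Regularity.** Let $\tilde\zeta=\zeta/\tau$, where $\zeta=E+\tau_ow$ has law $\nu$ and $\tau$ is an independent $\chi^2_2$ variable. For $w\notin\mathbb R$, the Jacobian of $(\tau,\tau_o)\mapsto\tilde\zeta$ is $|E\operatorname{Im}\tilde\zeta|/(\tau^2\tau_o)$. So, off the real axis, $\tilde\zeta$ has a density at most $C/|\operatorname{Im}\tilde\zeta|$.

For $x\in\mathbb C$ and $y>0$, the set $\{|\operatorname{Im}\tilde\zeta|>y|\tilde\zeta-x|^2\}$ consists of at most two discs. The integral of $1/|\operatorname{Im}\tilde\zeta|$ over each is at most $\pi/y$. Hence

$$\sup_x\ \mathbb E\,\frac{|\operatorname{Im}\tilde\zeta|^{s/2}}{|\tilde\zeta-x|^s}<\infty.$$

By Lemma 7, the law $\tilde\sigma$ of $\tilde\zeta$ weighted by $|\operatorname{Im}\tilde\zeta|^{s/2}$ has finite mass. It therefore has finite energy.

The value at a parent is a Möbius image of the rescaled value $\tilde\zeta$ at any one child. Thus the parent is almost surely non-real exactly when some child is. Moreover, the non-real part of $\nu$ is absolutely continuous.

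It follows that $\nu(\mathbb R)$ is the extinction probability of $\mathbb T$. Let $p_*$ be the probability that all side messages of a step are real. Then $\kappa p_*$ is the derivative of the offspring generating function at the extinction probability, so $\kappa p_*<1$.

**The spectral radius.** Suppose that at least seven of $R$ steps have a non-real side message. Choose three of these steps, with at least two other steps between consecutive ones, and choose one non-real message in each.

The derivative of each chosen $g_i$ with respect to its message is a nonzero element of the Lie algebra, because $g_i(\infty)=\zeta'-A_{00}$ varies. In the product $g_1\cdots g_R$, these three elements are conjugated by the intervening steps. The adjoint representation is irreducible, so Lemma 9 shows that they are almost surely linearly independent.

On this event, the product is thus a holomorphic function of three absolutely continuous variables, with almost surely nonzero Jacobian. So its law is absolutely continuous. Hence $P^R$ is within $CR^6p_*^R$ of a compact operator, and the essential spectral radius of $P$ is at most $p_*$. Lemma 10 now gives $\kappa\lambda(s,0)<1$.

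**The contradiction.** The identity in (S7) gives $|\beta_o|\le\sum_{|v|=1}|g_v'(\zeta_v)|\,|\beta_v|$. Since $s/2<1$, the measure $\sigma=|\beta|^{s/2}\nu$ satisfies

$$\sigma\le\kappa P\sigma.$$

The first operation in $P$ is division by $\tau$, which sends $\sigma$ to $\tilde\sigma$. So $\sigma$ has finite energy. The energy is monotone on positive measures, and therefore

$$\|\sigma\|\le\kappa^R\|P^R\|\,\|\sigma\|\to0.$$

This contradicts $\nu(\mathbb R)<1$ and proves Proposition 4. ∎

## S6. Stability and analyticity

Let $\nu$ be as in Proposition 5, and let $\varpi_E$ be the corresponding law of $W$. Take $s=s_*$ from Lemma 11. Take $u=s$ if $\Lambda<1$, and $u=0$ otherwise. By Lemma 8, $\kappa\lambda(s,u)<1$ and $\kappa\lambda(s,0)<1$. Put

$$\mathsf m_R(z,\varpi)=\kappa^R\,\mathbb E\|\mathsf A_R\|^{(s+u)/2}\|\mathsf A_R'\|^{(s-u)/2}.$$

By Lemma 12, $\mathsf m_R(E,\varpi_E)\to0$. By the Cauchy–Schwarz inequality, $\mathsf m_R$ dominates the same quantity with $u=0$.

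**Contraction.** Use the complete metric $\operatorname{dist}(\varpi,\varpi')=\inf\mathbb E\|W-W'\|^{s/2}$, where the infimum is over couplings. Change one pendant matrix at a site $v$ of depth $R$ from $W$ to $W'$. The matrix at the top then changes by at most

$$\|\mathsf A_R\|\|\mathsf A_R'\|\,\tau_v|G_{vv}-G'_{vv}|\le\|\mathsf A_R\|\|\mathsf A_R'\|\,\tau_v^2|G_{vv}G'_{vv}|\,\|W-W'\|.\tag{S11}$$

Change the pendant matrices one at a time, at independent uniform times in $[0,1]$, and apply (S1) to $\tau_v$. This gives

$$\operatorname{dist}(\mathcal T_z^R\varpi,\mathcal T_z^R\varpi')\le C\sup_{0\le y\le1}\mathsf m_R\big(z,(1-y)\varpi+y\varpi'\big)\,\operatorname{dist}(\varpi,\varpi'),$$

with $C$ independent of $R$.

Fix a large $R$. By continuity, $\mathcal T_z^R$ is a contraction of a small ball around $\varpi_E$ for all $z$ near $E$. Its fixed point $\varpi_z$ is continuous in $z$ and real for real $z$. By uniqueness, it is also fixed by $\mathcal T_z$. By Lemma 7, any solution that is weakly close to $\nu$ lies in this ball.

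The submultiplicativity in Lemma 7 shows that $\mathsf m_R(z,\varpi_z)$ decays exponentially, uniformly for $z$ near $E$. We have $r_v=G_{vv}\Gamma$ and $l_v=\Gamma'G_{vv}$, with the root deleted in $G$. So (S1) gives both decay statements of Proposition 5.

**Analyticity.** For real $E'$ near $E$, rescale $\zeta$ by $E'$ and the weights by $|E'|^{1/2}$. Equation (4) becomes $\nu=\Phi(E',\nu)$, where $E'$ enters only through the Gaussian variance $1/|E'|$.

The Gaussian law is analytic in its variance, in total variation. The Poisson sums are entire series of bounded multilinear maps. Hence $\Phi$ is analytic on the Banach space of complex measures on $\mathbb R\setminus\{0\}$.

Its derivative at the solution, on measures of total mass zero, is $\kappa P_0$, where $P_0\sigma=\mathbb E\,g_*\sigma$. By Lemma 9, the law of $g_1g_2\zeta$ is continuous in total variation as $\zeta$ ranges over the projective line. So $P_0^2$ is compact.

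By the first bound in (S11), together with (S1) and Lemma 12,

$$\sup_{\zeta,\tilde\zeta\ne0}\mathbb E\,|g_1\cdots g_{R+1}\zeta-g_1\cdots g_{R+1}\tilde\zeta|^{s/2}\le C\|P_{s,0}^{R-2}\|=o(\kappa^{-R}).$$

Testing against bounded Lipschitz functions shows that $\sigma=\kappa P_0\sigma$ has no nonzero solution of mass zero. By the Fredholm alternative, $1-\kappa P_0$ is invertible on such measures. The implicit function theorem gives an analytic family of solutions of total mass one, unique in a total variation neighbourhood.

This family is the rescaled $\nu_{E'}$. Indeed, each term $\xi^\top W\xi$ is almost surely nonzero and contains the independent factor $|\xi|^2$. So weak continuity of $\nu_{E'}$ implies continuity in total variation after rescaling.

The operator $P_{s,u}$ is a Poisson series in the Gaussian law and in $\nu_{E'}$. The series converges by the Kunze–Stein bound and the bound on $\mathbb E[e^{uh}\mid W]$, which is uniform in $W$. So $P_{s,u}$, and hence $\lambda$, is jointly analytic in $(s,u,E')$.

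The nondegenerate critical point $s_*$ continues analytically in $E'$. By convexity it remains the minimizer. Thus $\Lambda(\nu_{E'})$ is analytic, and Proposition 5 is proved. ∎

## S7. Large energies and large connectivity

By Lemma 7, $\mathcal T_E$ maps the real laws continuously into a compact convex set. Schauder's theorem gives a real solution.

One entry of $M_1\cdots M_R$ is $1/\Gamma$. So Lemma 7 gives $\Lambda\le C|E|^{-1/2}$ for $|E|\ge1$, for every solution. This proves the first part of Proposition 6.

Now let $d^{-1}\le|E|\le d^{1/2}$ with $d$ large, and let $\nu$ be a real solution. All constants below depend only on $q$ and $c$. Note that $\|B\|\asymp1/d$ uniformly in $\omega$.

By Lemma 11, only $s\le1$ matters in (5). Supermultiplicativity holds for every operator norm, so $\Lambda\ge\kappa\,\mathbb E\min(1,\|M\|^{-1})$ in any such norm. Use the one induced by $|f|^2+|g/x|^2$, where $x>0$. On the event $|\zeta'|\le x$, $\|W\|\le x$ and $|\xi_0|,|\xi_1|\le1$, it satisfies $\|M\|\le Cx/|A_{10}|$. Hence

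$$\Lambda\ge c_0d^2\ \mathbb P(|\zeta|\le x)\ \mathbb E\big[\|W\|/x;\ \|W\|\le x\big].\tag{S12}$$

By (S1), $\mathbb E\|\Sigma\|^s\le Cd^{1+s/2}|E|^{-s}$. Taking $s=6/7$, we get $\|\Sigma\|\le Cd^{5/3}/|E|$ with probability at least $1/2$. Also $\|W\|\ge\|B\|/\|1-\Sigma B\|$. So the continuous function

$$\psi(x)=\mathbb E\min(1,\|W\|/x)$$

satisfies $\psi(2|E|)\ge c_0d^{-5/3}$.

Let $x_0$ be the least $x\ge2|E|$ with $\psi(x)\le q/(10d)$. Then $\psi(x_0)\ge c_0d^{-5/3}$. For $x\ge x_0$, equation (4) gives

$$\mathbb P(|\zeta|>x)\le\frac dq\,\mathbb E\min\big(1,2|\xi|^2\|W\|/x\big)\le\frac{5d}q\,\psi(x)\le\frac12.$$

The denominator in (S10) factors as $(1+\tau w_1)(1+\tau w_2)$, where $\tau$ is the total squared norm of the weights in $\Sigma$. Therefore (S1) and Markov's inequality give $\mathbb P(\|W\|>d^C)\le d^{-2}$ for a suitable $C$.

Split $\psi(x_0)$ dyadically. One of the $O(\log d)$ scales $x=2^kx_0$ must satisfy

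$$\mathbb E\big[\|W\|/x;\ \|W\|\le x\big]\ge\frac{c_0\,d^{-5/3}}{\log d}.$$

By (S12), $\Lambda\ge c_0d^{1/3}/\log d$, which exceeds one for $d\ge d_0(q,c)$. This proves Proposition 6. ∎
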